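# Quickest Detection of an Adaptive Intruder with Stochastic Sample Rights: Minimax Damage as a Function of Battery Capacity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study an energy harvesting sensor that must detect an intruder who can pause and resume an attack. The intruder sees the past and current energy arrivals and all past observations, but not the sensor's current random decision. The damage is Lorden's worst case expected number of attacked slots before the alarm, and the average run length to a false alarm must be at least $\gamma$. The normal and attacked distributions are known. Energy arrivals are i.i.d., and a slot brings energy with probability strictly between 0 and 1.

When the two distributions have finite $\chi^2$ divergence and the battery has fixed capacity $C\ge1$, we prove that the minimax damage is asymptotic to an explicit constant times $\gamma^{1/(2-2^{-C})}$. For Bernoulli arrivals we obtain an asymptotic formula that is uniform in $C$, expressed through the iterates of $z\mapsto z^2+c$. It shows that a finite battery matches an infinite one to first order exactly when $C-\log_2\log\gamma\to\infty$. With these arrivals, every deterministic sampling rule suffers damage linear in $\gamma$. For fixed $C$, we also find the damage exponent when the likelihood ratio has a polynomial tail of index in $(1,2]$.

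## I. Introduction

A sensor that lives on harvested energy can run for years, but it cannot observe all the time. Its designer must choose a battery and a rule for spending energy. If the sensor's job is to raise an alarm, both choices should be judged by how much can happen before it does so.

Non-Bayesian quickest detection provides such a measure. In the formulations of Lorden [2] and Pollak [3], the law of the observations changes from $f_0$ to $f_1$ at an unknown time. One minimizes a worst case delay while keeping the average run length (ARL) to a false alarm above $\gamma$. Geng and Lai [1] added a battery of capacity $C$ that is recharged at random. For fixed $C$, they showed that sampling whenever possible and running Page's CUSUM test [4] is first-order optimal. If one energy unit arrives with probability $p$ per slot, the delay is about $\log\gamma/(pI)$, where $I$ is the Kullback–Leibler (KL) divergence. The battery does not appear in this answer.

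Intruder detection is one of the applications that motivate [1]. Lorden's criterion already treats the change as an adversary who watches the past before deciding when to start. However, it forces the adversary to continue, even in slots that are sure to be sampled. An intruder can wait instead. Sunlight is public, and a radar pulse or an inspection visit reveals that a sample was taken, so the intruder can compute the battery level.

In this paper we keep the energy model and the ARL constraint of [1], and we allow the adversary to pause. We count the attacked slots before the alarm and call the worst case mean the *damage*. For an attack that never pauses, this count is the detection delay.

We first consider a fixed capacity $C\ge1$, i.i.d. arrivals, and finite $\chi^2$ divergence between $f_1$ and $f_0$. We determine the minimax damage to first order, including the constant. It grows as
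$$\gamma^{2/3},\quad \gamma^{4/7},\quad \gamma^{8/15},\quad\dots\qquad\text{for } C=1,2,3,\dots$$
For Bernoulli arrivals, greedy sampling suffers damage at least $(1-p)\gamma$, however large the battery is. For these arrivals and fixed $C$, we also give one strategy that attains both the minimax damage and the delay of [1] to first order.

We then let $C$ vary with $\gamma$. For Bernoulli arrivals, one formula holds uniformly over $1\le C\le\infty$. It identifies $\log_2\log\gamma$ as the battery size at which the damage falls to order $\sqrt\gamma$. Finally, for fixed $C$, we find the exponent for heavy-tailed likelihood ratios. We also show that the lower bound on the exponent persists under Pollak's conditioning, against an intruder who sees only the available energy.

Several lines of earlier work are close to ours. Quickest detection with harvested energy has been studied in a Bayesian setting [6] and with quantized transmissions [7], and average sampling constraints are treated in [8]. In these papers the change is permanent. The square-root law for covert action is due to Bash, Goeckel and Towsley [9], and it was brought to change detection in [10]–[13]. In particular, Ramtin, Nain and Towsley [12] show that an adversary who chooses a constant Brownian drift can inflict damage $\Theta(\sqrt\gamma)$. Their detector has no energy constraint. Our contribution is the dependence on the battery, which interpolates between this order and linear damage.

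In inspection games [14], [15], a violator watches an inspector spend a fixed stock of inspections over a finite horizon. A patrolling game with a rechargeable defender is studied in [16]. These models have no ARL constraint. Among our tools, the inverse probability weights are those of Horvitz and Thompson [17], and the lower bound adapts the averaging argument of Moustakides [5]. The same sequence of exponents, and a $\log\log$ threshold, occur in batched bandits [18], [19], with the number of batches in place of $C+1$.

Section II states the model. Section III treats a fixed battery and Section IV an arbitrary one. Section V covers heavy tails and weaker intruders. Section VI evaluates the formulas, and Section VII concludes. The longer proofs are in the appendices.

## II. Problem Formulation

Let $f_0\ne f_1$ be known densities, with $f_1$ absolutely continuous with respect to $f_0$. Write
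$$L=f_1/f_0,\qquad \chi^2=\mathbb E_{f_0}(L-1)^2,\qquad I=\mathbb E_{f_1}\log L .$$
We assume $\chi^2<\infty$ except in Section V. Logarithms are natural unless a base is shown.

The energy arrivals $\nu_k\in\{0,1,2,\dots\}$ are i.i.d., with
$$p=P(\nu_k\ge1)\in(0,1),\qquad \beta=(1-p)/p .$$
They are *Bernoulli* if $\nu_k\le1$. The battery has capacity $C\in\{0,1,\dots,\infty\}$ and starts at $E_0=0$. Slot $k$ proceeds as follows.

1. Both players see $\nu_k$. The available energy is $A_k=E_{k-1}+\nu_k$.
2. Simultaneously, the sensor chooses $\mu_k\in\{0,1\}$ with $\mu_k\le A_k$, and the intruder chooses $a_k\in\{0,1\}$.
3. A fresh observation $X_k$ is drawn from $f_{a_k}$. Both players see $\mu_k$ and $Z_k$, where $Z_k=X_k$ if $\mu_k=1$ and $Z_k=\emptyset$ otherwise. We set $L(\emptyset)=1$.
4. The battery becomes $E_k=\min\{C,A_k-\mu_k\}$, and the sensor may raise the alarm.

Let $T$ be the alarm time. The public history $\mathcal F_k$ is generated by $\nu_i,\mu_i,Z_i$ and $\mathbf 1\{T\le i\}$ for $i\le k$. Each player may use the public history and independent private randomness. The sensor never sees $a_k$.

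We write $\mathbb E^a$ for expectation under an intruder strategy $a$, and $P_\infty,\mathbb E_\infty$ when there is no attack. Let $\mathcal A_t$ be the set of intruder strategies with $a_k=0$ for $k<t$. The damage of a sensor strategy is
$$d(\mu,T)=\sup_{t\ge1}\ \sup_{a\in\mathcal A_t}\ \operatorname{ess\,sup}\ \mathbb E^a\Big[\sum_{k=t}^{T}a_k\ \Big|\ \mathcal F_{t-1}\Big]. \tag{1}$$
Restricting (1) to $a_k=\mathbf 1\{k\ge t\}$ gives Lorden's delay. We study the minimax damage and its inverse,
$$D^*(\gamma,C)=\inf\{d(\mu,T):\mathbb E_\infty T\ge\gamma\},\qquad \Gamma(D,C)=\sup\{\mathbb E_\infty T: d(\mu,T)\le D\}.$$

Both storage and randomization are needed.

**Proposition II.1.** *Let the arrivals be Bernoulli. If $C=0$, or if each $\mu_k$ is determined by $\mathcal F_{k-1}$ and $\nu_k$, then $d(\mu,T)\ge(1-p)\mathbb E_\infty T$.*

*Proof.* Take $a_k=1-\nu_k$ in the first case and $a_k=1-\mu_k$ in the second. No attacked slot is sampled, so the public history has law $P_\infty$. In both cases $\sum_{k\le n}a_k\ge\sum_{k\le n}(1-\nu_k)$ for all $n$. Apply Wald's identity at $\min(T,n)$ and let $n\to\infty$. ∎

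## III. Asymptotically Optimal Solution for a Fixed Battery

Throughout the paper, put
$$s=1-2^{-C},\qquad \tau=2\beta s/\chi^2 .$$

**Theorem III.1.** *Suppose that $\chi^2<\infty$ and that $1\le C<\infty$ is fixed. For every i.i.d. arrival law with $0<p<1$, as $\gamma\to\infty$,*
$$D^*(\gamma,C)\sim\big[(1+s)(1-p)\,\tau^s\,\gamma\big]^{1/(1+s)} .$$
*Equivalently, as $D\to\infty$,*
$$\Gamma(D,C)\sim\frac{D^{1+s}}{(1+s)(1-p)\tau^s}. \tag{2}$$

The following heuristic explains the exponent and is not used in the proofs. Suppose the battery spends a fraction $\pi_e$ of the time at level $e$, where the sensor samples with a small probability $q_e$. Flow balance gives $\pi_{e-1}\approx\pi_eq_e$. An unbiased count of attacks then has variance $v\approx\sum_{e\ge1}\pi_e^2/\pi_{e-1}$ per slot.

In $\gamma$ slots, the intruder can hide $\sqrt{\gamma v}$ attacks in this noise and make $\gamma\pi_0$ attacks while the battery is empty. Equalizing the terms of $v$, with $\pi_C\approx1$, gives $\pi_0\approx v^{1-2^C}$. Balancing the two kinds of damage gives the exponent $1/(1+s)$.

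The proof has two steps. The first is a bound for all strategies.

**Lemma III.2.** *Under the assumptions of Theorem III.1,*
$$\limsup_{D\to\infty}\frac{\Gamma(D,C)}{D^{1+s}}\le\frac1{(1+s)(1-p)\tau^s}.$$

*Proof.* See Appendices A and B. ∎

The second step is a matching strategy. Choose a bounded score $Y$ with $\mathbb E_{f_0}Y=0$ and $\mathbb E_{f_1}Y=1$, and let $\sigma^2=\mathbb E_{f_0}Y^2$. We can make $\sigma^2$ arbitrarily close to $1/\chi^2$ by taking $M$ large in
$$Y=\frac{\min(L,M)-\mathbb E_{f_0}\min(L,M)}{\operatorname{Cov}_{f_0}(L,\min(L,M))}.$$
When $A_k\ge1$, the sensor tosses a fresh coin and samples with probability $q_k=q(W_{k-1},A_k)$. Starting from $W_0=0$, it computes
$$\xi_k=\begin{cases}1,&A_k=0,\\ \mu_kY(Z_k)/q_k,&A_k\ge1,\end{cases}\qquad W_k=(W_{k-1}+\xi_k)^+,\qquad T=\inf\{k:W_k\ge b\}. \tag{3}$$
Thus every slot without energy is counted as an attack.

**Lemma III.3.** *If $q_k\ge q_{\min}$ whenever $A_k\ge1$ and $k\le T$, then $d(\mu,T)\le b+\max\{1,\|Y\|_\infty/q_{\min}\}$.*

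*Proof.* Given the entire past, $\nu_k$ and $a_k$, the mean of $\xi_k$ is at least $a_k$. Also $W_k-W_{k-1}\ge\xi_k$. Hence, on $\{T\ge t\}$, the conditional mean of $\sum_{k=t}^{\min(T,n)}a_k$ is at most that of $W_{\min(T,n)}$. This variable is at most $b$ plus one increment. Let $n\to\infty$. ∎

It remains to choose $q$. Fix $\delta\in(0,1)$ and put $\tau_\sigma=2\beta s\sigma^2$. Set
$$\theta(W)=\frac{\tau_\sigma}{\max(W,\delta b)},\qquad q(W,A)=\begin{cases}\theta(W)^{2^{-A}}/(2\beta),&1\le A\le C,\\ 1,&A>C.\end{cases} \tag{4}$$
These are probabilities when $b$ is large. Up to a constant factor, the sampling probability is squared each time the battery loses a unit.

**Lemma III.4.** *For fixed $C$, $Y$ and $\delta$, the strategy (3)–(4) satisfies*
$$\liminf_{b\to\infty}\frac{\mathbb E_\infty T}{b^{1+s}}\ge\frac{(1+s)^{-1}-\delta^s}{(1-p)\tau_\sigma^s}.$$

*Proof.* See Appendix C. ∎

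*Proof of Theorem III.1.* In (4), $1/q_{\min}=O(\sqrt b)$. By Lemma III.3, the damage is at most $D$ for a threshold $b=D-O(\sqrt D)$. Apply Lemma III.4, and then let $\delta\to0$ and $\sigma^2\to1/\chi^2$. Together with Lemma III.2, this proves (2). To invert (2), note that $\Gamma(D,C)<\gamma$ implies $D^*\ge D$, while $\Gamma(D,C)>\gamma$ implies $D^*\le D$. ∎

This protection is compatible with the optimal first-order delay of [1] for a permanent change.

**Proposition III.5.** *Suppose that $\chi^2<\infty$, the arrivals are Bernoulli, and $1\le C<\infty$ is fixed. There are strategies with ARL at least $\gamma$ whose damage is $(1+o(1))D^*(\gamma,C)$ and whose Lorden delay for a permanent change is at most $(1+o(1))\log\gamma/(pI)$.*

*Proof.* See Appendix D. ∎

## IV. Asymptotically Optimal Solution for an Arbitrary Battery

In this section the arrivals are Bernoulli and $C$ may depend on $\gamma$. For finite $C$ and $N>1$, let $c>0$ be the unique number such that
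$$z_0=0,\qquad z_{j+1}=z_j^2+c,\qquad z_{C+1}=\frac{N-1}{2\beta}. \tag{5}$$
It exists and is unique because $z_{C+1}$ increases continuously from $0$ to $\infty$ with $c$. Define
$$G_C(N)=2-p+4p\beta^2c,\qquad G_\infty(N)=1/p .$$
The value $c=1/4$, beyond which the orbit is unbounded, corresponds to $G=1/p$.

**Theorem IV.1.** *Suppose that $\chi^2<\infty$ and the arrivals are Bernoulli. As $D\to\infty$, uniformly over $1\le C\le\infty$,*
$$\Gamma(D,C)=(1+o(1))\,\frac{2}{(1+s)s^s}\cdot\frac{\chi^2D^2}{G_C(\chi^2D)}. \tag{6}$$
*Consequently, for any $C=C(\gamma)\ge1$, the following hold as $\gamma\to\infty$.*

1. *$D^*(\gamma,C)=\Theta\big(\gamma^{1/(2-2^{-C})}\big)$, with constants independent of $C$.*
2. *$D^*(\gamma,C)=O(\sqrt\gamma)$ if and only if $C\ge\log_2\log\gamma-O(1)$.*
3. *$D^*(\gamma,C)\sim D^*(\gamma,\infty)\sim\sqrt{\gamma/(p\chi^2)}$ if and only if $C-\log_2\log\gamma\to\infty$.*

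The quadratic map enters through the numbers
$$n_A=1+2\beta z_{C+1-A},\qquad 0\le A\le C+1 .$$
They decrease from $n_0=N$ to $n_{C+1}=1$. Substituting (5) and $1-p=p\beta$ gives
$$2(1-p)\,n_e+p\,(2n_{e+1}-n_{e+1}^2)=G_C(N),\qquad 0\le e\le C. \tag{7}$$
The same numbers serve both players. The sensor samples with probability $1/n_A$, and the intruder attacks with probability proportional to $n_A$.

**Lemma IV.2.** *(a) For $1\le C\le\infty$, $D>0$ and $N\ge1/p$,*
$$\Gamma(D,C)\le\frac{(\chi^2D+N)^2}{\chi^2G_C(N)} .$$
*(b) Let $1\le C<\infty$ and $N=(2b+1)/(2\sigma^2)>1$. Then $n_1\le1+\sqrt{2N/p}$, and the strategy (3) with $q(W,A)=1/n_A$ satisfies*
$$\mathbb E_\infty T\ge\frac{b^2-\sigma^2Cn_1^2}{\sigma^2G_C(N)} .$$

**Lemma IV.3.** *Let $N\to\infty$, with $C\ge1$ allowed to vary.*

*(a) Uniformly in $C$, $G_C(N)=\Theta(N^{2^{-C}})$ and $G_C(N)\ge1/p$ for large $N$. For fixed finite $C$, $G_C(N)\sim4p\beta^2(N/(2\beta))^{2^{-C}}$.*

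*(b) If $C\to\infty$, then $G_C(KN)/G_C(N)\to1$ for every fixed $K>0$.*

*(c) $G_C(N)\to1/p$ if and only if $C-\log_2\log N\to\infty$.*

Both lemmas and Theorem IV.1 are proved in Appendix E.

**Remark IV.4.** It matters that the intruder knows the available energy. Suppose instead that $a_k$ must be chosen before $\nu_k$ is seen. Then $\Gamma(D,C)\sim p\chi^2D^2$ for every $C\ge0$.

For the upper bound, the intruder used for $C=\infty$ in Appendix E ignores $A_k$, and that argument applies to every capacity. For the lower bound, use $\mu_k=\nu_k$ and $\xi_k=\nu_kY(Z_k)/p$ in (3). The proof of Lemma III.3 gives damage at most $b+\|Y\|_\infty/p$. Under $P_\infty$, the drift of $W_k^2$ is at most $\sigma^2/p$, so the ARL is at least $pb^2/\sigma^2$. Thus a battery slightly larger than $\log_2\log\gamma$ is worth as much as a secret energy source.

## V. Extension

We return to general i.i.d. arrivals and drop the assumption $\chi^2<\infty$. We also consider a weaker adversary. Define
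$$d_P(\mu,T)=\sup_{t}\ \sup_a\ \mathbb E^a\Big[\sum_{k=t}^Ta_k\ \Big|\ T\ge t\Big].$$
Here $t$ ranges over times with $P_\infty(T\ge t)>0$. The intruder starts at $t$ and attacks with a probability that is a fixed function of $A_k$. Clearly $d_P\le d$. For $\alpha>1$, put
$$\omega=1+\alpha^{-1}+\dots+\alpha^{-C}.$$

**Theorem V.1.** *Fix $1\le C<\infty$ and an i.i.d. arrival law with $0<p<1$.*

*(a) If $1<\alpha\le2$ and $\mathbb E_{f_0}L^\alpha<\infty$, there is $c_1>0$ such that, for large $\gamma$, every strategy with ARL at least $\gamma$ has $d_P\ge c_1\gamma^{1/\omega}$.*

*(b) If $\alpha>1$ and $P_{f_0}(L>x)\ge x^{-\alpha}$ for all large $x$, then $D^*(\gamma,C)=O(\gamma^{1/\omega})$.*

*In particular, if $P_{f_0}(L>x)=x^{-\alpha+o(1)}$ with $1<\alpha\le2$, then $D^*(\gamma,C)=\gamma^{1/\omega+o(1)}$.*

*Proof.* See Appendix F. ∎

At $\alpha=2$ we have $\omega=2-2^{-C}$. Hence the order in Theorem III.1 is unchanged under Pollak's conditioning, even if the intruder never sees the observed values.

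## VI. Numerical Examples

Take Bernoulli arrivals with $p=1/2$, and let $\chi^2=1$. The table evaluates the leading terms of our formulas and is not a simulation. Its first row is the bound of Proposition II.1.

| Battery | Damage | Value at $\gamma=10^9$ |
|---|---|---|
| Any $C$, deterministic sampling | at least $0.5\,\gamma$ | at least $5\times10^8$ |
| $C=1$ | $0.83\,\gamma^{2/3}$ | $8.3\times10^5$ |
| $C=2$ | $1.10\,\gamma^{4/7}$ | $1.5\times10^5$ |
| $C=3$ | $1.25\,\gamma^{8/15}$ | $7.9\times10^4$ |
| $C=\infty$ | $1.41\,\gamma^{1/2}$ | $4.5\times10^4$ |

At this ARL, $\log_2\log\gamma\approx4.4$.

Next consider the Gaussian example of [1], with $f_0=\mathcal N(0,1)$ and $f_1=\mathcal N(0,1+P)$. If $P<1$, then $\chi^2=(1-P^2)^{-1/2}-1$ and Theorem III.1 applies. If $P\ge1$, Theorem V.1 applies with $\alpha=1+1/P$.

## VII. Conclusion

Against a permanent change, a fixed battery with Bernoulli arrivals does not affect the first-order delay. Against an intruder who can pause and who knows the available energy, the battery determines the exponent of the damage. With finite $\chi^2$ divergence, that exponent is $1/(2-2^{-C})$. For Bernoulli arrivals, a capacity near $\log_2\log\gamma$ restores the square-root law. We have not treated an intruder who sees the harvest but not the sampling times, or arrivals with memory.

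## Appendix A: A General Bound on the ARL

Fix $\rho,\kappa>0$ and measurable functions with the following properties.

- $w(R,A)$ is bounded, and $0\le w(R,A)\le R$ for $R\ge\rho$.
- $\Phi$ is nondecreasing and convex on $[0,\infty)$, with $\Phi(0)=0$ and bounded second derivative.
- $H(R,e)$ is constant in $R$ on $[0,\rho]$ and is bounded above. It is also bounded on the battery levels reachable within any fixed number of slots.

Put $\Psi=\Phi-H$. For one slot started from $R\ge\rho$ and battery level $e$, write
$$A=e+\nu,\qquad E'=\min(C,A-\mu),\qquad R'=R+\mu\,w(R,A)(L(X)-1),\qquad X\sim f_0 .$$

**Lemma A.1.** *Suppose that, for all such $R,e$ and every feasible choice of $\mu$ made before seeing $X$,*
$$\mathbb E\big[w(R,A)-\Psi(R',E')+\Psi(R,e)\big]\ge\kappa. \tag{8}$$
*Then every strategy with damage at most $D$ satisfies*
$$\kappa\,\mathbb E_\infty T\le\sup_{R\ge0}\big[(D+\Phi'(\rho))R-\Phi(R)\big]+\sup H-H(0,0). \tag{9}$$

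*Proof.* Starting from $R_0=0$, define the publicly known variables
$$\bar R_k=\max(R_{k-1},\rho),\qquad r_k=\bar R_k-R_{k-1},\qquad \varepsilon_k=w(\bar R_k,A_k)/\bar R_k,$$
$$R_k=\bar R_k\big[1+\mu_k\varepsilon_k(L(Z_k)-1)\big].$$
Consider the intruder in $\mathcal A_t$ that attacks each slot $k\ge t$ with probability $\varepsilon_k$. Relative to $P_\infty$, the history through slot $k$ has density
$$\Lambda_{t,k}=\prod_{i=t}^k\big[1+\mu_i\varepsilon_i(L(Z_i)-1)\big],\qquad \Lambda_{t,t-1}=1 .$$
This remains true if the sensor's private randomness is included in the history. With $T_n=\min(T,n)$, the damage bound gives
$$\mathbb E_\infty\Big[\sum_{k=t}^{T_n}\Lambda_{t,k-1}\varepsilon_k\ \Big|\ \mathcal F_{t-1}\Big]\le D\,\mathbf 1\{T_n\ge t\}.$$
Multiply by the $\mathcal F_{t-1}$-measurable variable $r_t\ge0$, take expectations, and sum over $t$. Since $\bar R_k=\sum_{t\le k}r_t\Lambda_{t,k-1}$, and $R_k-\sum_{t\le k}r_t$ is a $P_\infty$-martingale,
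$$\mathbb E_\infty\sum_{k\le T_n}w(\bar R_k,A_k)\le D\,\mathbb E_\infty\sum_{t\le T_n}r_t=D\,\mathbb E_\infty R_{T_n}. \tag{10}$$

Now sum (8) over $k\le T_n$, with $R=\bar R_k$ and $e=E_{k-1}$. The reflection from $R_{k-1}$ to $\bar R_k$ leaves $H$ unchanged and raises $\Phi$ by at most $\Phi'(\rho)r_k$. Telescoping and using (10),
$$\kappa\,\mathbb E_\infty T_n\le(D+\Phi'(\rho))\,\mathbb E_\infty R_{T_n}-\mathbb E_\infty\Psi(R_{T_n},E_{T_n})+\Psi(0,0).$$
The right side is at most that of (9). Let $n\to\infty$. ∎

## Appendix B: Proof of Lemma III.2

Fix $\delta,\eta\in(0,1)$. The $O$ and $o$ terms below refer to $D\to\infty$. They are uniform in the state but may depend on $\delta$ and $\eta$.

Take $\rho=\delta$ and $\hat R=\min\{\max(R,\delta),1\}$. Define
$$\theta=\frac{(1-\eta)\tau}{D\hat R^{1/s}},\qquad w_j(R)=\hat R\,\theta^{1-2^{-j}}\quad(0\le j\le C).$$
Let $w(R,A)=w_A(R)$ for $A\le C$, and $w(R,A)=0$ otherwise. For large $D$ we have $\theta<1$, so $w\le R$ when $R\ge\delta$. Also
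$$w_{j+1}=o(w_j),\qquad w_A^2=\hat R\,\theta\,w_{A-1},\qquad w_C=\big((1-\eta)\tau/D\big)^s .$$
Let $\Phi=D\varphi$, where $\varphi(0)=\varphi'(0)=0$ and $\varphi''(R)=\hat R^{1/s-1}/s$. Finally, set
$$H(R,e)=(1-\eta/2)\,\beta\sum_{j=e}^{C-1}w_j(R),\qquad \kappa=(1-p)w_C .$$

We first show that sampling cannot lower the left side of (8). If $A>C$, sampling changes neither $R'$ nor $E'$. Suppose that $1\le A\le C$ and a sample is taken, so $R'=R+w_A(L-1)$ with $w_A=o(1)$.

The function $\varphi''$ is Lipschitz and lies between two positive constants. The Taylor remainder of $\varphi$ is therefore at most
$$\tfrac12w_A^2(L-1)^2\big[\varphi''(R)+O(\min\{1,w_A|L-1|\})\big].$$
The linear term has mean zero. Since $\chi^2<\infty$, dominated convergence gives
$$\mathbb E\,\Phi(R')-\Phi(R)\le(1+o(1))\frac{\chi^2D}{2s}\hat R^{1/s-1}w_A^2=(1+o(1))(1-\eta)\beta\,w_{A-1}.$$

Each $w_j$ is a constant times a fixed power of $\hat R\in[\delta,1]$. Its Lipschitz constant is thus $O(w_j(R))$ for every $R$. Hence
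$$\mathbb E\,|H(R',A-1)-H(R,A-1)|=O(w_{A-1}w_A)=o(w_{A-1}).$$
Meanwhile, $H(R,A-1)-H(R,A)=(1-\eta/2)\beta w_{A-1}$. So sampling raises the mean of $-\Psi$ by at least $(\eta/2-o(1))\beta w_{A-1}\ge0$.

It therefore suffices to check (8) with $\mu=0$. Since $w$ and $H$ are nonnegative, its left side is then at least
$$(1-p)w_e-pH(R,e).$$
For $e=C$, this equals $\kappa$. For $e<C$, it equals $(1-p)(\eta/2-o(1))w_e$, which exceeds $\kappa$ for large $D$. Thus (8) holds.

It remains to evaluate (9). We have $0\le H=O(1)$ and $\varphi'(\delta)\le2\delta$. Also $\varphi'(R)\ge R^{1/s}$ on $[0,1]$ and $\varphi'(R)\ge R$ on $[1,\infty)$. Consequently,
$$\sup_{R\ge0}\big[(1+2\delta)R-\varphi(R)\big]\le\int_0^\infty(1+2\delta-\varphi'(R))^+dR\le\frac1{1+s}+4\delta .$$
Lemma A.1 gives
$$\Gamma(D,C)\le\frac{\big((1+s)^{-1}+4\delta+o(1)\big)D^{1+s}}{(1-p)(1-\eta)^s\tau^s}.$$
Let $\delta,\eta\to0$. ∎

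## Appendix C: Proof of Lemma III.4

Fix $\eta\in(0,1)$. The estimates below refer to $b\to\infty$ and are uniform over $0\le W<b$. Put $\hat W=\max(W,\delta b)$ and
$$w_j(W)=\hat W^s\theta(W)^{1-2^{-j}}\qquad(0\le j\le C).$$
Then $w_C=\tau_\sigma^s$ and $w_{j+1}=o(w_j)$. By (4),
$$q(W,A)\,w_{A-1}=w_A/(2\beta)\qquad(1\le A\le C). \tag{11}$$

Define $U$ on $\mathbb R$ by $U(0)=U'(0)=0$ and $U''(x)=s\max(x,\delta b)^{s-1}$. Then $0\le U(x^+)\le U(x)$. For $x\ge0$,
$$x^s-(\delta b)^s\le U'(x)\le\max(x,\delta b)^s ,$$
and so
$$U(b)\ge\big((1+s)^{-1}-\delta^s\big)b^{1+s}. \tag{12}$$
Let
$$H(W,e)=(1+\eta)\beta\sum_{j=e}^{C-1}w_j(W).$$
We bound the one-slot drift of $U+H$ under $P_\infty$, from $(W,e)$ to $(W',E')$.

*Change in $U$.* If $A=0$, the change is at most $(1+o(1))w_0$. If $A\ge1$, the increment $\xi$ has mean zero, variance $\sigma^2/q$ and size $O(\sqrt b)$. Over this distance, $U''$ changes by a factor $1+o(1)$. The mean change in $U$ is therefore at most
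$$(1+o(1))\frac{\sigma^2s\hat W^{s-1}}{2q}=(1+o(1))\frac{\hat W^s\theta}{4\beta q}.$$
This is $(\tfrac12+o(1))w_A$ for $1\le A\le C$, and $o(1)$ for $A>C$.

*Change in $H$.* We split this change into three parts.

1. The arrival moves $e$ to $\min(A,C)$. If $\nu\ge1$ and $e<C$, this lowers $H$ by at least $(1+\eta)\beta w_e$. Otherwise it has no effect.
2. Sampling moves $\min(A,C)$ to $E'$. By (11), this raises $H$ by $(1+\eta)w_A/2$ on average if $1\le A\le C$. Otherwise it has no effect.
3. The statistic moves from $W$ to $W'$. Each $w_j$ is a constant times $\hat W^{2^{-j}-2^{-C}}$, so $H$ has Lipschitz constant $O(b^{s-1})$ in $W$. Since $\mathbb E|\xi|=O(1)$, this part contributes $o(1)$.

Apart from the first part, the mean change in $U+H$ given $A$ is at most $(1+\eta/2+o(1))w_A$ for $A\le C$. It is at most $o(1)$ for $A>C$. For $e<C$, the total drift is thus at most
$$(1-p)(1+\eta/2)w_e+o(w_e)-p(1+\eta)\beta w_e ,$$
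which is negative for large $b$. For $e=C$ and large $b$, it is at most $\kappa:=(1+\eta)(1-p)\tau_\sigma^s$.

Now $U,H\ge0$ and $H(0,0)=O(b^s)$. Truncation and Fatou's lemma show that every stopping time $S\le T$ of finite mean satisfies
$$U(b)\,P_\infty(S=T)\le\kappa\,\mathbb E_\infty S+O(b^s). \tag{13}$$
If $\mathbb E_\infty T=\infty$, there is nothing to prove. Otherwise take $S=T$, use (12), and let $\eta\to0$. ∎

## Appendix D: Proof of Proposition III.5

Use (3)–(4), with $\delta$ small and $b$ defined by
$$\big((1+s)^{-1}-\delta^s\big)b^{1+s}=(1+\eta)\kappa\gamma ,$$
where $\kappa$ is as in Appendix C. In parallel, run Page's statistic $V_k=\max(V_{k-1},1)L(Z_k)$ from $V_0=0$. Let $T_P$ be the first time it reaches $B=\gamma\log\gamma$, and stop at $S=\min(T,T_P)$. The damage is still at most $b+O(\sqrt b)$.

The statistic $\tilde V_k=(1+\tilde V_{k-1})L(Z_k)$, with $\tilde V_0=0$, dominates $V_k$. Moreover, $\tilde V_k-k$ is a $P_\infty$-martingale. Hence $P_\infty(T_P\le S)\le\mathbb E_\infty S/B$.

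If $\mathbb E_\infty S<\gamma$, it follows that $P_\infty(S=T)\ge1-1/\log\gamma$. This contradicts (12) and (13) for large $\gamma$. So the ARL is at least $\gamma$. Letting $\delta$, $\eta$ and $\sigma^2-1/\chi^2$ tend to zero sufficiently slowly gives damage $(1+o(1))D^*$.

Now suppose that a permanent change occurs at $t$, and condition on $\mathcal F_{t-1}$ with $S\ge t$. The subsequent samples can be read from an i.i.d. sequence with density $f_1$. Let $M$ be the number of terms needed for their log likelihood ratio to reach $\log B$. The elementary renewal theorem gives $\mathbb EM\sim\log B/I$.

At most $M$ samples are taken in $[t,S]$. No energy overflows, because the sensor always samples when $A_k=C+1$. Therefore $\sum_{k=t}^S\nu_k\le M+C$. By Wald's identity, the conditional delay is at most $(\mathbb EM+C)/p\sim\log\gamma/(pI)$. ∎

## Appendix E: Proofs for Section IV

*Proof of Lemma IV.2.* For finite $C$, let $H(e)=\sum_{j=e+1}^Cn_j^2$ and $G=G_C(N)$.

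(a) Apply Lemma A.1 with
$$w(R,A)=2n_A,\qquad \rho=2N,\qquad \Phi(R)=R^2/(4\chi^2).$$
A sample raises the mean of $\Phi$ by exactly $n_A^2$. If $1\le A\le C$, it also raises $H$ by $n_A^2$, and the two effects cancel. If $A=C+1$, it lowers the mean of $-\Psi$ by $n_{C+1}^2=1$. An arrival at level $e<C$ lowers $H$ by $n_{e+1}^2$.

The left side of (8) is therefore at least the left side of (7), so we may take $\kappa=G$. Since $\sup H=H(0)$ and $\Phi'(\rho)=N/\chi^2$, inequality (9) is the claimed bound.

For $C=\infty$, use the same $\Phi$ with $w=\rho=2/p$ and $H(e)=-e/p^2$. Sampling again cancels, and (8) holds with $\kappa=2/p-1/p$. This gives
$$\Gamma\le p(\chi^2D+1/p)^2/\chi^2,$$
which implies (a). This last argument is valid for every capacity, since overflow only raises $H$.

(b) At $e=0$, (7) reads $p(n_1-1)^2=2(1-p)N+p-G$. The right side is at most $2N$, which gives the bound on $n_1$.

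Consider $W_k^2+\sigma^2H(E_k)$, first ignoring the change in $H$ caused by the arrival. Its mean increase is bounded as follows.

- If $A=0$, it is at most $2b+1=2\sigma^2n_0$.
- If $1\le A\le C$, it is at most $\sigma^2/q+\sigma^2qn_A^2=2\sigma^2n_A$.
- If $A=C+1$, it is at most $\sigma^2=\sigma^2(2n_{C+1}-n_{C+1}^2)$.

An arrival at level $e<C$ subtracts $\sigma^2n_{e+1}^2$. By (7), the total drift is at most $\sigma^2G$. Optional stopping gives $b^2\le\sigma^2G\,\mathbb E_\infty T+\sigma^2H(0)$, and $H(0)\le Cn_1^2$. ∎

*Proof of Lemma IV.3.* The case $C=\infty$ is immediate. Otherwise put $z=z_{C+1}$, which tends to infinity. If $c\le1/4$, all iterates are at most $1/2$. So $c>1/4$ for large $N$, and $G_C(N)>1/p$. The iterates increase, and $z_j\ge c$ for $j\ge1$. Hence
$$z_j^2\le z_{j+1}\le(1+1/c)z_j^2\le5z_j^2\qquad(j\ge1). \tag{14}$$

(a) Iterating (14) gives $c\le z^{2^{-C}}\le c+1\le5c$. Both asymptotic claims follow.

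(b) It suffices to take $K>1$. Fix $\eta>0$, let $z'_j$ be the orbit for $(1+\eta)c$, and put $v_j=z_j'/z_j$ for $j\ge1$. Then $v_1=1+\eta$ and
$$v_{j+1}=\frac{z_j^2v_j^2+c(1+\eta)}{z_j^2+c}.$$
Thus $v_j\ge1+\eta$ for all $j$. Whenever $z_j^2\ge c$,
$$v_{j+1}\ge(v_j^2+1+\eta)/2\ge v_j+\eta/2 .$$

The indices $j\in\{1,\dots,C\}$ with $z_j^2\ge c$ form a final segment, and its length tends to infinity. Indeed, if $c\ge1$, the length is $C$. If $c<1$, the segment contains every such index with $z_j\ge1$. Their number tends to infinity because $z_1<1$, $z_{j+1}\le z_j^2+1$ and $z\to\infty$.

Hence $v_{C+1}\to\infty$. The parameter corresponding to $KN$ is therefore eventually between $c$ and $(1+\eta)c$. This proves (b).

(c) If $c\ge1/4+\eta$, then $z_{j+1}-z_j\ge\eta$. So $z_{j_0}\ge3$ for $j_0=\lceil3/\eta\rceil$. Either $C+1<j_0$, or (14) gives $z\ge3^{2^{C+1-j_0}}$. In both cases, $C-\log_2\log N\le j_0+O(1)$. Thus $C-\log_2\log N\to\infty$ forces $c\to1/4$.

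Conversely, suppose $c\to1/4$ and fix $j\ge1$. By continuity, eventually $z_j\le1$, and so $j\le C$. Then (14) gives $5z\le5^{2^{C+1-j}}$. Hence $C-\log_2\log N\ge j-O(1)$, with an $O(1)$ term independent of $j$. ∎

*Proof of Theorem IV.1.* By passing to subsequences, it suffices to prove (6) when $C$ is fixed and finite, and when $C\to\infty$. The second case includes $C=\infty$. In the first case, Lemma IV.3(a) shows that (6) is the same statement as (2).

Suppose $C\to\infty$, so that $2/((1+s)s^s)\to1$. Take $N=\delta\chi^2D$ in Lemma IV.2(a). By Lemma IV.3(b),
$$\Gamma(D,C)\le\big((1+\delta)^2+o(1)\big)\frac{\chi^2D^2}{G_C(\chi^2D)} .$$
Let $\delta\to0$.

For the lower bound, put $C'=\min(C,\lceil\sqrt D\rceil)$. The sensor can imitate a battery of capacity $C'$ by ignoring excess energy. Use Lemma IV.2(b) with this capacity. Since $n_1=O(\sqrt b)$, Lemma III.3 allows $b=D-O(\sqrt D)$. Also $C'n_1^2=o(D^2)$. By Lemma IV.3(b) and monotonicity in $N$,
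$$\Gamma(D,C)\ge(1-o(1))\frac{D^2}{\sigma^2G_{C'}(\chi^2D)} .$$
Either $C'=C$, or both $G_{C'}(\chi^2D)$ and $G_C(\chi^2D)$ tend to $1/p$ by Lemma IV.3(c). Letting $\sigma^2\to1/\chi^2$ proves (6).

By Lemma IV.3(a), (6) gives $\Gamma=\Theta(D^{1+s})$ uniformly in $C$. Inversion yields statement 1. Statement 2 follows because $\gamma^{1/(2-2^{-C})-1/2}$ is bounded exactly when $2^{-C}\log\gamma$ is bounded.

For statement 3, put $D_0=\sqrt{\gamma/(p\chi^2)}$. Each side of the equivalence forces $C\to\infty$, the left side by statement 2. Apply (6) at $(1\pm\eta)D_0$ and use Lemma IV.3(a),(b). This shows that $D^*\sim D_0$ exactly when $G_C(\chi^2D_0)\to1/p$. Lemma IV.3(c) completes the proof. ∎

## Appendix F: Proof of Theorem V.1

*(a)* Suppose $d_P\le D$ with $D$ large. Put $\theta=D^{-1/(\alpha-1)}$. Let $\varepsilon_A=\theta^{1-\alpha^{-A}}$ for $A\le C$, and $\varepsilon_A=0$ otherwise. Then
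$$\varepsilon_A^\alpha=\varepsilon_{A-1}/D\quad(1\le A\le C),\qquad \varepsilon_C=D^{1-\omega}.$$
From time $t$, the intruder attacks with probability $\varepsilon_{A_k}$.

Let $H(e)=(\beta/2)\sum_{j=e}^{C-1}\varepsilon_j$. Let $u_k=\mu_k\varepsilon_{A_k-1}$ if $1\le A_k\le C$, and $u_k=0$ otherwise. Then $H(E_k)-\beta u_k/2=H(\min(A_k,C))$. Given the past, with $E_{k-1}=e$,
$$\mathbb E^a\big[a_k+H(E_k)-H(e)-\beta u_k/2\big]\ge(1-p)\varepsilon_e-pH(e)\ge(1-p)\varepsilon_C/3 .$$

Put $M=\lceil12D/((1-p)\varepsilon_C)\rceil$ and $S=\min(T,t+M-1)$. Sum the last inequality over $t\le k\le S$, conditioning throughout on $T\ge t$. Since $0\le H\le D$,
$$\frac{(1-p)\varepsilon_C}{3}\,\mathbb E^a[S-t+1]+\frac\beta2\,\mathbb E^a\sum_{k=t}^Su_k\le2D. \tag{15}$$
By Markov's inequality, $P^a(T<t+M\mid T\ge t)\ge1/2$.

For $x\ge-1$, the function $(1+x)\log(1+x)-x$ is at most a constant times $|x|^\alpha$. Hence the KL divergence of $(1-\varepsilon)f_0+\varepsilon f_1$ from $f_0$ is at most $K\varepsilon^\alpha$, for a finite constant $K$. By the chain rule and (15), the divergence between the attacked and unattacked histories stopped at $S$ is at most
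$$\frac KD\,\mathbb E^a\sum_{k=t}^Su_k\le\frac{4K}\beta .$$
The data processing inequality now gives
$$P_\infty(T<t+M\mid T\ge t)\ge c_0:=\tfrac14\exp(-8K/\beta).$$
This holds for every $t$ with $P_\infty(T\ge t)>0$. Therefore $\mathbb E_\infty T\le M/c_0=O(D^\omega)$, which proves (a).

*(b)* Put $\theta=(pD/2)^{-1/(\alpha-1)}$. Let $\varepsilon_A=\theta^{1-\alpha^{-A}}$ for $A\le C$, and $\varepsilon_A=\theta$ for $A>C$. For $A\ge1$ and large $D$,
$$P_{f_1}(L>1/\varepsilon_A)\ge\varepsilon_A^{-1}P_{f_0}(L>1/\varepsilon_A)\ge\varepsilon_A^{\alpha-1}.$$
So there is a randomized test, rejecting only when $L>1/\varepsilon_A$, with power exactly $\varepsilon_A^{\alpha-1}$. Its size is at most $\varepsilon_A^\alpha$.

The sensor samples with probability $p\varepsilon_A/(2\varepsilon_{A-1})$ if $1\le A\le C$, and with probability $p/2$ if $A>C$. It raises the alarm when this test rejects. If $A=0$, it raises the alarm with probability $1/D$.

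Every attacked slot then triggers the alarm with conditional probability $1/D$, so $d\le D$. An unattacked slot triggers it with probability at most $\varepsilon_A/D$.

Let $H(e)=(2/p)\sum_{j=e}^{C-1}\varepsilon_j$. Sampling raises $H$ by at most $\varepsilon_A$ on average. Arrivals lower it by at least $2\varepsilon_e$ on average when $e<C$. Since $\varepsilon_A\le\varepsilon_e$ for $A\ge e$, the conditional mean of $\varepsilon_{A_k}+H(E_k)-H(E_{k-1})$ is at most $0$ for $e<C$. It is at most $2\varepsilon_C$ for $e=C$. If $\mathbb E_\infty T<\infty$, it follows that
$$1\le\frac1D\,\mathbb E_\infty\sum_{k\le T}\varepsilon_{A_k}\le\frac{2\varepsilon_C\,\mathbb E_\infty T+H(0)}{D}.$$
Since $H(0)=O(1)$ and $\varepsilon_C=\Theta(D^{1-\omega})$, the ARL is at least a positive constant times $D^\omega$. This proves (b).

For the last assertion, apply (a) with an index slightly below $\alpha$ and (b) with an index slightly above $\alpha$. Then use the continuity of $\omega$ in $\alpha$. ∎
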